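\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rollout}{\textsc{Rollout}}

\title{A Square-Root Law for Scale-Adaptive Search\\
in Trees with Log-Concave Heuristic Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Tree Search became competitive in classical planning when the heuristic values below each node were modeled as a bell curve with a scale of its own. Regret bounds do not say how much such a shape helps in reaching a goal. We answer this question for deterministic trees of depth $d$ and branching factor $b$, whose leaves have heuristic values in $[0,H]$ that vanish exactly at goals. Let $p$ be the probability that a random rollout ends in a goal. If the values are integers and their distribution function is log-concave below every node, a parameter-free search finds a goal within $(bdH/q)^{O(\sqrt{\log(1/p)})}$ expected node generations. Here $q$ is the probability that a rollout of value at most $1$ is a goal. Plain sampling needs $1/p$ rollouts. Our main theorem covers real values, and it measures departures from log-concavity by a factor $\kappa$ and a shift. When $\kappa$ is at least polynomial in the other parameters and there is no shift, the logarithm of the cost is $O(\log\kappa+\sqrt{\log(1/p)\cdot\log\kappa\cdot\Lambda})$, where $\Lambda$ counts the scales that the values span. In this regime we prove that the square-root term is necessary for every algorithm. A cost of $\exp\Omega(\sqrt{\log(1/p)})$ is unavoidable even for constant $\kappa$.
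\end{abstract}

\section{Introduction}

Agile planning asks for any plan, as quickly as possible. Its standard algorithm, Greedy Best First Search (GBFS), judges a subtree by the smallest heuristic value on its frontier. Wissow and Asai~\cite{wissow} proposed to treat all of these values as a dataset, and to model each subtree by a Gaussian with its own mean and variance. Their Monte Carlo Tree Search (MCTS) algorithm, GUCT-Normal2, solved more benchmark instances than GBFS and than MCTS with earlier bandits. A later model of the tail of the distribution improved it further~\cite{extreme}.

The premise of this line of work is that the \emph{shape} of the distribution of heuristic values can guide search, even when its \emph{scale} is unknown and changes from one subtree to the next. The available theory bounds the cumulative regret at a single node with independent rewards. As its authors point out, rewards in planning are deterministic and samples from a growing subtree are biased, so these bounds need not describe the search. The basic question is still unanswered. \emph{If the heuristic values below every node are bell-shaped, how fast can a goal be found?}

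A natural guess is that shape helps little. A Gaussian tail is thin, and if a random rollout reaches a goal with probability $p$, no allocation of rollouts among $b$ arms takes fewer than $1/(bp)$ of them. We show that a tree behaves very differently from a bandit. When the shape holds at all nodes, estimates made lower in the tree can be used to sample further into the tail higher up. This process can be repeated, and it replaces the exponent $\log(1/p)$ by its square root, up to factors that we determine.

Our contributions are as follows.
\begin{itemize}
\item We replace the Gaussian assumption with approximate log-concavity of the rollout distribution function. This is a property of a fixed tree. It involves no noise model, no gap between siblings, and no common scale.
\item We give a parameter-free nested Monte Carlo search and bound its cost on every finite tree, in terms of $p$, the departure from log-concavity, and the steepness of the tail at the goal (Thm.~\ref{thm:main}).
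\item We prove a lower bound for all algorithms. It matches the exponent up to a constant factor when the departure from log-concavity is at least polynomial (Thm.~\ref{thm:lower}).
\item We show that the goal count heuristic has the required shape on fixed-order decision tasks whose subgoals are loosely coupled (Thm.~\ref{thm:count}).
\end{itemize}

\section{Background}

\subsection{Search Trees and Rollouts}

We search a rooted tree of depth at most $d$, in which each node has at most $b\ge2$ children. Each leaf $x$ has a heuristic value $h(x)\in[0,H]$, and $x$ is a \emph{goal} exactly when $h(x)=0$. A planning task gives such a tree when its state space is unrolled to depth $d$, stopping at goal states and at states without applicable actions, with infinite heuristic values capped. An algorithm starts with the root. It may generate the children of any node that it has generated, and evaluate them. Its \emph{cost} is the number of node generations, counted with repetition.

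A \emph{uniform rollout} from a node $v$ moves to a uniformly random child until it reaches a leaf. We write $P_v$ and $\E_v$ for its law and expectation, and
\[
F_v(t)=P_v(h\le t),\qquad t\in\R .
\]
We drop the subscript at the root. Let $p=F(0)$ and $s=\log(1/p)$. We assume $0<p\le1/e$, since tasks with larger $p$ are solved by a few rollouts. Logarithms are natural unless marked.

\subsection{Log-Concavity and Lower Tails}

A function $G:\R\to[0,\infty)$ is \emph{log-concave} if $\log G$, with values in $[-\infty,\infty)$, is concave. The distribution functions of Gaussian, uniform, exponential and logistic laws are log-concave at every location and scale. We use Pr\'ekopa's theorem that the convolution of two log-concave functions, when finite, is log-concave~\cite{prekopa}.

We also use a standard bound for the mean $\bar\xi$ of $N$ independent copies of a random variable $\xi\ge0$:
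\begin{equation}\label{eq:tail}
\Pr(\bar\xi\le\E\xi-t)\le\exp\bigl(-Nt^2/(2\E\xi^2)\bigr),\qquad t\ge0 .
\end{equation}
It follows from Chernoff's method and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

\section{Existing Gaussian Bandits in Tree Search}\label{sec:issues}

GUCT-Normal2 selects the child that minimizes $\hat\mu-\hat\sigma\sqrt{2\log T}$, where $T$ counts the samples at the parent. To first order, this index is the minimum of $T$ draws from the fitted Gaussian. It predicts that a goal $z$ standard deviations below the mean appears when $\log T\approx z^2/2\approx s$. The prediction is right for a bandit that distributes uniform rollouts among the children of the root, because no child has goal probability above $bp$.

There are two obstacles to doing better. First, the Gaussian assumption cannot hold literally. The values in a finite tree are discrete, and the law at a parent is a mixture of the laws at its children. We need a condition that tolerates both facts.

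Second, once the assumption is relaxed, the mean and variance of uniform rollouts no longer locate the goal. Consider a binary tree of depth $5n$. Let $X$ be the Hamming distance of the first $n$ choices from a secret string, let $W$ count the ones among the last $4n$ choices, and let $h=\max(X,W)$. Every $F_v$ is a product of two shifted binomial distribution functions, so it is log-concave on the integers. Any mistake in the first $n$ choices excludes the goal. Yet in a uniform rollout from depth at most $n$, we have $h=W$ unless $W<n$, which has probability at most $e^{-n/2}$. Telling two of these siblings apart therefore takes exponentially many uniform rollouts. The search must change the distribution that it samples from, and it must account for the resulting bias.

\section{Search for Log-Concave Trees}\label{sec:main}

\begin{defi}\label{def:lc}
Let $\kappa\ge1$ and $r\ge0$. A node $v$ is \emph{$(\kappa,r)$-log-concave} if some log-concave function $G$ satisfies
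\[
G(t)\le F_v(t)\le\kappa\,G(t+r)\qquad\text{for all }t\in\R .
\]
A tree is $(\kappa,r)$-log-concave if all of its nodes are.
\end{defi}

Each node has its own $G$. The shift $r$ absorbs rounding and bounded perturbations of $h$. The factor $\kappa$ absorbs bumps in the distribution. Every tree is $(b^d,0)$-log-concave, so the definition grades all trees.

\begin{defi}\label{def:slope}
A number $\gamma>0$ is a \emph{slope} of the tree if $F(t)\le p\,e^{\gamma t}$ for all $t\ge0$.
\end{defi}

The slope concerns only the root. It says how rare goals are among leaves that are nearly goals. It cannot be omitted: a tree with one leaf of value $0$ and all others of value $1$ is $(1,1)$-log-concave and requires exhaustive search. Taking $t=H$ shows that $\gamma H\ge s$.

We now describe the algorithm. It is built from the procedure in Alg.~\ref{alg:rollout}, which has five parameters: a unit $\beta>0$ and positive integers $R,a,L,J$. Put
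\[
Y=\{0,1,\dots,5R\},\qquad D=\sqrt{aL},\qquad \eta_j=\tfrac12e^{-jD},\qquad N=\lceil (JD+L)e^{33L}\rceil .
\]
Let $\Gamma$ be a Gamma variable of shape $a+1$ and rate $a/R$. For an \emph{aspiration level} $y\in Y$, the reward of a leaf $x$ is
\begin{equation}\label{eq:reward}
u_y(x)=e^{a(y/R-5)}\;\E_\Gamma\bigl[\min\{1,\;e^{\,y-\beta h(x)-\Gamma}\}\bigr].
\end{equation}
Roughly, this is a high power of the margin by which $\beta h(x)$ beats $y$. Each child collects a weighted dataset of leaves, and uses it to estimate its mean reward $M_v(y)=\E_v[u_y]$ for all $y$ at once. The weights remove the sampling bias exactly.

\begin{algorithm}[t]
\begin{algorithmic}
\IF{$j=0$}
\RETURN the leaf of a uniform rollout from $v$, with weight $1$
\ENDIF
\STATE Draw $y^\circ\in Y$ uniformly, and set $\rho_y\gets1$ for all $y\in Y$
\WHILE{$v$ is not a leaf}
\FOR{each child $c$ of $v$}
\STATE $(x_i,\omega_i)\gets\Rollout(c,j-1)$, independently for $i=1,\dots,N$
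\STATE $V_y(c)\gets\eta_{j-1}+\frac1N\sum_i\omega_i\,u_y(x_i)$ for all $y\in Y$
\ENDFOR
\STATE Draw a child $c$ with probability proportional to $V_{y^\circ}(c)$
\STATE $\rho_y\gets\rho_y\,V_y(c)/(\text{mean of $V_y$ over the children of $v$})$ for all $y\in Y$
\STATE $v\gets c$
\ENDWHILE
\RETURN the leaf $v$, with weight $\omega=|Y|/\sum_y\rho_y$
\end{algorithmic}
\caption{$\Rollout(v,j)$: a weighted rollout of level $j$ from node $v$.}
\label{alg:rollout}
\end{algorithm}

\emph{Aspiration Search} removes the parameters by interleaving. It gives half of its steps to uniform rollouts from the root. For each tuple $(\beta,R,a,L,J)=(2^{i_1},\dots,2^{i_5})$, with integers $i_1$ and $i_2,\dots,i_5\ge0$, it also runs a process that repeats $\Rollout(\mathrm{root},J+1)$. These processes share the remaining steps in proportion to $\prod_k(1+|i_k|)^{-2}$.

\begin{theo}[Main Result]\label{thm:main}
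Consider a $(\kappa,r)$-log-concave tree and either of two targets:
\begin{enumerate}
\item[(a)] a goal, where $\gamma$ is any slope of the tree;
\item[(b)] a leaf with $h\le\Delta$ for some $\Delta\in(0,H]$, where $\gamma=s/\Delta$.
\end{enumerate}
Put $\ell=\gamma r+\log(bd\kappa\gamma H)$ and $\Lambda=\log(2+\gamma H/s)$. Aspiration Search generates a target at expected cost at most
\[
(1+\log^2\gamma)\,\exp\Bigl(O\bigl(\ell+\sqrt{s\,\ell\,\Lambda}\,\bigr)\Bigr),
\]
where the implied constant is absolute.
\end{theo}

\begin{proof}
\emph{(Sketch; the full proof is in Sec.~\ref{app:main}.)}
We show by induction that rollouts of level $j$ estimate every $M_v(y)$ accurately, down to the resolution $\eta_j$. Suppose that $M_v(y)$ lies between $\eta_{j+1}$ and $\eta_j$. There is a less ambitious $y^+$, depending on $v$, with $M_v(y^+)\approx\eta_j$. Estimates of level $j$ can steer a rollout toward $y^+$. Log-concavity implies that the leaves that matter for $y$ overlap with those that matter for $y^+$, although the two mean rewards may differ by a factor $e^D$. Each level thus improves the resolution by $e^{\sqrt{aL}}$ and multiplies the cost by only $e^{O(L)}$. The resolution must improve by $e^{O(s+a\Lambda)}$ in total, and we take $a\approx s/\Lambda$ and $L\approx\ell$.
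\end{proof}

The algorithm adapts to scale separately at each node. It mixes all aspiration levels, and the analysis uses whichever $y^+$ suits the distribution at that node. The quantities $s$, $\ell$ and $\Lambda$ do not change when $h$ is multiplied by a constant. The factor $\Lambda$ counts, up to constants, the doublings between $s/\gamma$ and the full range $H$.

For a Gaussian tail, $s\approx z^2/2$. If $\ell$ and $\Lambda$ are logarithmic in the size of the task, a budget $T$ therefore reaches about $\log T$ standard deviations below the mean, up to such logarithmic factors. Sampling reaches $\sqrt{2\log T}$.

\begin{corollary}\label{cor:integer}
Suppose that $h$ is integer-valued and that the sequence $F_v(0),F_v(1),\dots$ is log-concave at every node. Let $q=F(0)/F(1)$. Aspiration Search finds a goal at expected cost $(bdH/q)^{O(\sqrt{\log(1/p)})}$.
\end{corollary}

\begin{proof}
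Let $\hat F_v$ interpolate the positive terms of the sequence log-linearly, and vanish to their left. Then $\hat F_v(t-1)\le F_v(t)\le\hat F_v(t)$, so the tree is $(1,1)$-log-concave. Log-concavity at the root makes $\gamma=\log(1/q)$ a slope, and $\gamma\ge s/H\ge1/H$. Hence $\ell$, $\Lambda$ and $|\log\gamma|$ are all $O(\log(bdH/q))$.
\end{proof}

In the example of Sec.~\ref{sec:issues}, $1/q=(1+n)(1+4n)$, so the cost is $n^{O(\sqrt n)}$.

\section{Optimality and Scope}

\paragraph{Lower Bound.}
All three factors under the square root are needed, even by an algorithm that knows the parameters and may evaluate inner nodes.

\begin{theo}\label{thm:lower}
Let $n,\alpha,k$ be positive integers with $\sqrt n\le\alpha\le n$ and $k\ge2$. There is a family of binary $(\kappa,0)$-log-concave trees with
\[
\kappa=2^{3+\alpha^2/n},\qquad H=2^k-1,\qquad \text{slope }\gamma=3n,\qquad d,s=\Theta(nk),\qquad\Lambda=\Theta(k),
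\]
such that every randomized algorithm, on some tree of the family, needs expected cost at least
\[
2^{\alpha(k-1)-1}=\tfrac12\exp\Bigl(\Theta\bigl(\sqrt{s\,\log\kappa\,\Lambda}\,\bigr)\Bigr)
\]
to find a goal.
\end{theo}

The proof is in Sec.~\ref{app:lower}. It hides a combination lock in the tail, with an effect so gradual that log-concavity is barely disturbed. If $\alpha^2/n\ge k+\log n$, then $\ell=\Theta(\log\kappa)=O(\alpha)$ on these trees, and the exponents in Thms.~\ref{thm:main} and~\ref{thm:lower} agree up to a constant factor. If $n=\alpha^2$ and $k=2$, then $\kappa=16$ and the lower bound is $\exp\Omega(\sqrt s)$. The upper bound in that case is $\exp O(\sqrt{s\log s})$.

\paragraph{Goal Counting.}
In a \emph{decision task}, $d$ decisions are made in a fixed order, each from a fixed set of at most $b$ options. There are $H$ subgoals, each an arbitrary Boolean function of some of the decisions. The value $h$ is the number of unachieved subgoals. The \emph{interaction graph} joins two subgoals if they depend on a common decision.

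\begin{theo}\label{thm:count}
Suppose that deleting $g_0$ vertices from the interaction graph leaves components of at most $g$ vertices. Then the tree of the decision task is $(4H(d+1)\log b,\;g_0+g)$-log-concave, for every order of the decisions.
\end{theo}

The proof is in Sec.~\ref{app:count}. As an application, take a solvable task with $b=O(1)$ and $d=O(H)$, and fix $\varepsilon\in(0,1]$. If the components have bounded size, Thm.~\ref{thm:main}(b) achieves all but $\varepsilon H$ subgoals at cost $\exp O_\varepsilon(\sqrt{H\log H})$. If the interaction graph is planar, deleting $O(H/\sqrt g)$ vertices leaves components of at most $g$ vertices~\cite{lipton}. With $g=\lceil H^{2/3}\rceil$, the cost is $\exp O_\varepsilon(H^{5/6})$. An algorithm that is given the decomposition can be much faster. Aspiration Search sees only the goal counts of leaves.

\paragraph{Exceptional Nodes.}
Thm.~\ref{thm:main} remains true under a weaker hypothesis. It suffices to have a set $\mathcal V$ of $(\kappa,r)$-log-concave nodes that contains the root and satisfies
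\begin{equation}\label{eq:except}
P_v(h\le t\text{ and the rollout leaves }\mathcal V)\le F_v(t)/(6d)\qquad\text{for all }v\in\mathcal V,\ t\in\R .
\end{equation}
The algorithm need not know $\mathcal V$. See Step~7 of Sec.~\ref{app:main}.

\paragraph{Limitations.}
The constants in our analysis are far too large for practice, and we report no experiments. Def.~\ref{def:lc} concerns the ends of uniform rollouts, whereas GUCT-Normal2 fits the frontier of its current tree. Our upper bound is not a guarantee for that algorithm.

\section{Related Work}

The view of a subtree as a dataset with its own scale is due to Wissow and Asai~\cite{wissow,extreme}. Max $k$-armed bandits~\cite{cicirello} also seek one extreme value, but draw from fixed distributions. Closest in spirit, Li, Qian and Mou~\cite{li} extrapolate the tails of reward distributions to choose among intermediate states of a language model, and prove a polynomial gain over best-of-$N$ sampling. The gain here is superpolynomial, under a condition on nodes at all depths.

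Other guarantees for tree search use different kinds of structure. Optimistic methods~\cite{munos} assume smoothness and depend on the number of near-optimal nodes. The effective horizon~\cite{laidlaw} is small when a few steps of lookahead on the means of random rollouts identify optimal actions with a detectable gap. Backtracking walks~\cite{sinclair} and particle methods~\cite{golowich} are efficient when an approximate value function is supplied. Our algorithm constructs its value estimates from leaves alone. Average-case analyses assume a generative model, such as independent heuristic errors for GBFS~\cite{asai} or Gaussian increments along the tree~\cite{crem}. Our trees are deterministic.

Several ingredients are classical. Nested rollouts are due to Cazenave~\cite{cazenave}, weighted random descents to Knuth~\cite{knuth}, and the passage from approximate counts to samples to Jerrum, Valiant and Vazirani~\cite{jvv}. The weight $\omega$ is the balance heuristic of multiple importance sampling~\cite{veach}. The rewards $u_y$ resemble umbrella weights~\cite{torrie} and generalized expected improvement~\cite{schonlau}. Annealing schedules of square-root length are known for convex optimization~\cite{kalai} and for partition functions~\cite{svv}. There a Markov chain or an oracle supplies the samples at each temperature. Here each level must build the sampler for the next, and one sequence of levels must serve all nodes despite their different scales.

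\section{Conclusion}

We determined how much an approximately log-concave distribution of heuristic values is worth in tree search. Up to factors that measure the departure from log-concavity and the range of scales, it takes the square root of the exponent of the sampling cost, and no algorithm can guarantee more. Averages of weighted samples suffice to attain this. Future work includes closing the logarithmic gap in the exponent for constant $\kappa$, measuring $\kappa$ on planning benchmarks, and finding an incremental MCTS with the same guarantee.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Appendix}

\section{The Proof of the Main Result}\label{app:main}

In Steps 1--5 we fix parameters that satisfy
\begin{equation}\label{eq:valid}
R\ge\beta H,\qquad L\ge\beta r+\log(6bd\kappa R),\qquad 64L\le a\le R .
\end{equation}
Then $D\ge8L$, and $e^L$ is at least each of $\kappa e^{\beta r}$, $12d$, $2|Y|$ and $e(a+1)$.

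\paragraph{Step 1: The rewards.}
For $y\in Y$, Eq.~\eqref{eq:reward} shows that $0<u_y\le1$ and that $u_y$ is a nonincreasing function of $h$. Moreover,
\begin{equation}\label{eq:uprops}
u_{y+1}\le e^2u_y,\qquad u_{5R}\ge\tfrac12,\qquad u_0=e^{-5a}(1+R/a)^{-a-1}e^{-\beta h}.
\end{equation}
The first bound uses $a\le R$. The second uses $\beta h\le R$ and Markov's inequality, which gives $\Pr(\Gamma\le4R)\ge\frac12$ because $\E\Gamma\le2R$. The third formula is the Laplace transform of $\Gamma$. Substituting $t=y-\Gamma$ gives
\begin{equation}\label{eq:integral}
u_y(x)=\int_{-\infty}^{y}\psi(t,x)\,(y-t)^a\,dt,\qquad
\psi(t,x)=C\,e^{at/R}\min\{1,e^{t-\beta h(x)}\},
\end{equation}
where $C>0$ depends on neither $x$ nor $y$.

\paragraph{Step 2: Nearby aspiration levels overlap.}
This is the only step that uses log-concavity.

\begin{lemma}\label{lem:overlap}
Let $v$ be $(\kappa,r)$-log-concave. If $y\le y^+$ and $M_v(y^+)\le e^{D+L}M_v(y)$, then
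\[
M_v(y^+)\;\E_v\bigl[u_y^2/u_{y^+}\bigr]\le e^{29L}M_v(y)^2 .
\]
\end{lemma}

\begin{proof}
Write $M=M_v$ and $B(t)=\E_v[\psi(t,\cdot)]$. If $\mathcal E$ is a standard exponential variable, then
\[
B(t)=Ce^{at/R}\,\E\bigl[F_v((t+\mathcal E)/\beta)\bigr].
\]
Thus $B$ is positive and nondecreasing. Define $B_0$ by the same formula, with the function $G$ of Def.~\ref{def:lc} in place of $F_v$. It is log-concave by Pr\'ekopa's theorem. The density of $\mathcal E+\beta r$ is at most $e^{\beta r}$ times that of $\mathcal E$, so
\[
B_0\le B\le\kappa e^{\beta r}B_0\le e^LB_0 .
\]

The function $T\mapsto\log B_0(y^+-T)+a\log T$ is finite and concave on $(0,\infty)$. It tends to $-\infty$ at both ends, since $B_0(t)\le Ce^{at/R}$. Let $T_0$ maximize it, and put $t_0=y^+-T_0$. Then $a/T_0$ is a supergradient of $\log B_0$ at $t_0$. Consequently
\begin{equation}\label{eq:B}
B(y^+-T_0\tau)\le e^LB_0(t_0)\,e^{a(1-\tau)}\quad(\tau>0),\qquad
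B(y^+-T_0\tau)\ge B_0(t_0)\quad(\tau\le1).
\end{equation}
Put $A=B_0(t_0)T_0^{a+1}$ and $\epsilon=(y^+-y)/T_0$. Since $\tau e^{1-\tau}\le1$ and $a\ge1$, every $c\ge0$ satisfies
\begin{equation}\label{eq:I}
\int_c^\infty e^{a(1-\tau)}(\tau-c)^a\,d\tau=e^{-ac}\int_0^\infty(\tau e^{1-\tau})^a\,d\tau\le e^{1-ac}.
\end{equation}
By \eqref{eq:integral}, $M(y)=T_0^{a+1}\int_\epsilon^\infty B(y^+-T_0\tau)(\tau-\epsilon)^a\,d\tau$. The same formula with $\epsilon=0$ gives $M(y^+)$. Hence \eqref{eq:B} and \eqref{eq:I} yield
\begin{equation}\label{eq:M}
\frac{A\,(1-\epsilon)_+^{a+1}}{a+1}\le M(y)\le Ae^{L+1-a\epsilon},\qquad
\frac{A}{a+1}\le M(y^+)\le Ae^{L+1}.
\end{equation}
The hypothesis now gives $e^{a\epsilon}\le e(a+1)e^{D+2L}$, so $a\epsilon\le D+3L\le2D$. Therefore
\[
\epsilon\le\tfrac14,\qquad a\epsilon^2\le4L .
\]
Since $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$ and $\frac43(a+1)\le e^L$, the first bound in \eqref{eq:M} implies
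\begin{equation}\label{eq:Mlow}
M(y)\ge Ae^{-L-a\epsilon-a\epsilon^2}.
\end{equation}

The Cauchy--Schwarz inequality in \eqref{eq:integral} gives
\[
\frac{u_y(x)^2}{u_{y^+}(x)}\le\int_{-\infty}^y\psi(t,x)\,\frac{(y-t)^{2a}}{(y^+-t)^a}\,dt .
\]
Taking expectations and using \eqref{eq:B},
\[
\E_v\bigl[u_y^2/u_{y^+}\bigr]\le Ae^L\int_\epsilon^\infty e^{a(1-\tau)}\Bigl(\frac{(\tau-\epsilon)^2}{\tau}\Bigr)^{a}d\tau .
\]
For $\epsilon\le\tau\le\frac14$, the integrand is at most $(\tau e^{1-\tau})^a\le e^{-a/2}\le e^{-2a\epsilon}$. For $\tau\ge\frac14$, we have $(\tau-\epsilon)^2/\tau\le\tau-c$ with $c=2\epsilon-4\epsilon^2\in[0,\frac14]$, and \eqref{eq:I} applies. As $\frac14+e<3$,
\[
\E_v\bigl[u_y^2/u_{y^+}\bigr]\le3Ae^{L-2a\epsilon+4a\epsilon^2}.
\]
Together with \eqref{eq:M} and \eqref{eq:Mlow}, this bounds $M(y^+)\,\E_v[u_y^2/u_{y^+}]/M(y)^2$ by $3e\cdot e^{4L+6a\epsilon^2}\le e^{29L}$.
\end{proof}

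\paragraph{Step 3: Accurate estimates give small weights.}
Let $(x_i,\omega_i)$ be the outputs of $N$ independent calls to $\Rollout(v,j)$, and put
\[
V^j_y(v)=\eta_j+\frac1N\sum_{i=1}^N\omega_iu_y(x_i),\qquad Z^j_y(v)=\eta_j+M_v(y).
\]
A rollout of level $j+1$ is steered by the estimates $V^j_y$. At an inner node, $Z^j_y$ is the mean of its values at the children. At a leaf $x$ it equals $\eta_j+u_y(x)$. Call $v$ \emph{$j$-accurate} if
\[
\E\bigl[Z^j_y(v)/V^j_y(v)\bigr]\le1+1/d\qquad\text{for all }y\in Y .
\]
For a call to \Rollout, let $\one_x$ indicate that it returns the leaf $x$.

\begin{lemma}\label{lem:weights}
Let $x$ be a leaf below $v$.
\begin{enumerate}
\item[(i)] For every $j$, $\Rollout(v,j)$ satisfies $\E[\omega\one_x]=P_v(x)$. Hence $\E V^j_y(v)=Z^j_y(v)$.
\item[(ii)] If all nodes on the path from $v$ to $x$ are $j$-accurate, then $\Rollout(v,j+1)$ satisfies
\[
\E[\omega^2\one_x]\le e\,|Y|\,P_v(x)\,Z^j_y(v)/Z^j_y(x)\qquad\text{for every }y\in Y .
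\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear at level $0$. At a higher level, draw in advance the estimates that the call would compute at each node below $v$. These are independent across nodes. Let $\bar V_y(c)$ be the mean of $V_y$ over $c$ and its siblings. The final value of $\rho_y$ on the path to $x$ is
\[
\rho_y(x)=\prod_c V_y(c)/\bar V_y(c),
\]
where $c$ runs over the path, excluding $v$. Given the estimates and $y^\circ=y$, the call returns $x$ with probability $P_v(x)\rho_y(x)$. Given the estimates alone, it returns $x$ with probability $P_v(x)\bar\rho(x)$, where $\bar\rho=|Y|^{-1}\sum_y\rho_y$, and then $\omega=1/\bar\rho(x)$. This proves (i). It also gives
\[
\E[\omega^2\one_x]=P_v(x)\,\E[1/\bar\rho(x)]\le|Y|\,P_v(x)\prod_c\E\bigl[\bar V_y(c)/V_y(c)\bigr].
\]
In the setting of (ii), let $c'\ne c$ be a sibling of $c$. Independence, part (i) at $c'$, and accuracy at $c$ give
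\[
\E[V_y(c')/V_y(c)]\le(1+1/d)\,Z^j_y(c')/Z^j_y(c).
\]
This is trivially true for $c'=c$ as well. Averaging over $c'$ bounds the factor for $c$ by $(1+1/d)Z^j_y(\text{parent of }c)/Z^j_y(c)$. The product telescopes, and $(1+1/d)^d\le e$.
\end{proof}

\paragraph{Step 4: Induction over levels.}
\begin{lemma}\label{lem:induction}
Every node is $j$-accurate for $0\le j\le J$.
\end{lemma}

\begin{proof}
We use induction on $j$. Fix $v$ and $y$, and write $V=V^j_y(v)$, $Z=Z^j_y(v)$ and $M=M_v$. If $M(y)\le\eta_j/d$, then $Z/V\le Z/\eta_j\le1+1/d$ always. So assume $M(y)>\eta_j/d$. Let $\xi=\omega\,u_y(x)$ for one output $(x,\omega)$ of $\Rollout(v,j)$. We claim that
\begin{equation}\label{eq:second}
\E\xi^2\le e^{31L}Z^2 .
\end{equation}

For $j=0$ this holds because $\xi\le1\le2Z$. For $j\ge1$, let $y^+$ be the least element of $Y$ with $y^+\ge y$ and $M(y^+)\ge\eta_{j-1}$. It exists because $M(5R)\ge\frac12$. If $y^+>y$, then \eqref{eq:uprops} gives
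\[
M(y^+)\le e^2M(y^+-1)<e^2\eta_{j-1}=e^{2+D}\eta_j<de^{2+D}M(y)\le e^{D+L}M(y).
\]
Thus Lemma~\ref{lem:overlap} applies, as it also does if $y^+=y$. We have $Z^{j-1}_{y^+}(v)\le2M(y^+)$. Apply Lemma~\ref{lem:weights}(ii) with $y^+$, using the induction hypothesis:
\[
\E\xi^2\le2e|Y|\,M(y^+)\,\E_v\bigl[u_y^2/u_{y^+}\bigr]\le2e|Y|\,e^{29L}M(y)^2 .
\]
This proves \eqref{eq:second}.

By \eqref{eq:tail} and $72d^2\le e^{2L}$, the mean of $N$ copies of $\xi$ falls short of $\E\xi=M(y)$ by more than $Z/(6d)$ with probability at most
\[
\exp\bigl(-N/(72d^2e^{31L})\bigr)\le e^{-JD-L}.
\]
Outside this event $V\ge(1-\frac1{3d})Z$, with room to spare. On it we use $Z/V\le Z/\eta_j\le3e^{JD}$. Therefore
\[
\E[Z/V]\le1+\frac1{3d-1}+3e^{-L}\le1+\frac1d .\qedhere
\]
\end{proof}

\paragraph{Step 5: Reaching the target.}
Suppose in addition that
\begin{equation}\label{eq:J}
\beta\ge2\gamma,\qquad JD\ge s+5a+(a+1)\log(1+R/a).
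\end{equation}
Since $\E[e^{-\beta h}]\ge p$ for a uniform rollout from the root, \eqref{eq:uprops} gives $M_{\mathrm{root}}(0)\ge\eta_J$. Apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:weights} with $y=0$. The call $\Rollout(\mathrm{root},J+1)$ returns a leaf $x$ with probability at least
\begin{equation}\label{eq:gibbs}
\frac{(\E[\omega\one_x])^2}{\E[\omega^2\one_x]}
\ge\frac{P(x)\,u_0(x)}{2e|Y|\,M_{\mathrm{root}}(0)}
\ge e^{-2L}\,\frac{P(x)\,e^{-\beta h(x)}}{\E[e^{-\beta h}]}.
\end{equation}
Goals contribute $p$ to $\E[e^{-\beta h}]$. In case (a),
\[
\E[e^{-\beta h}]=\int_0^\infty\beta e^{-\beta t}F(t)\,dt\le\frac{p\beta}{\beta-\gamma}\le2p .
\]
In case (b), leaves with $h>\Delta$ contribute at most $e^{-\beta\Delta}\le p$. In both cases the targets contribute at least half of $\E[e^{-\beta h}]$. One call therefore returns a target with probability at least $\frac12e^{-2L}$.

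The maximal cost $C_j$ of a call of level $j$ satisfies $C_0\le bd$ and $C_{j+1}\le bd(1+NC_j)$. Repeating the top call thus finds a target at expected cost at most
\begin{equation}\label{eq:cost}
2e^{2L}(2bdN)^{J+2}.
\end{equation}

\paragraph{Step 6: Choosing the parameters.}
In both cases $\gamma H\ge s\ge1$, so $\ell\ge\log2$ and $\Lambda>1$. Choose powers of two $\beta\in[2\gamma,4\gamma)$ and $R\in[\beta H,2\beta H)$. Let $L$ be the least power of two with $L\ge\beta r+\log(6bd\kappa R)$. Then $L=\Theta(\ell)$.

If $s/\Lambda<128L$, then $s\le\sqrt{128\,sL\Lambda}$. Uniform rollouts find a goal at expected cost at most $bd\,e^s$, and they receive half of all steps. This proves the theorem in that case.

Otherwise, let $a$ be the power of two in $(s/(2\Lambda),\,s/\Lambda]$. Then $64L\le a\le s\le R$, so \eqref{eq:valid} holds. Since $R/a\le16\Lambda\gamma H/s$, we have $\log(1+R/a)=O(\Lambda)$. The bound on $JD$ required in \eqref{eq:J} is therefore $O(s)$. Let $J\ge1$ be the least power of two that meets it. As $D\le a\le s$,
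\[
JD=O(s),\qquad J=O\bigl(\sqrt{s\Lambda/L}\bigr),\qquad\log(2bdN)=O(L).
\]
Hence \eqref{eq:cost} is $\exp O(L+\sqrt{sL\Lambda})$. Each of $R,a,L,J$ is $O(e^L)$, so the process for this tuple receives a share of at least $e^{-O(L)}/(1+\log^2\gamma)$ of the steps. Dividing by this share proves Thm.~\ref{thm:main}.\qed

\paragraph{Step 7: Exceptional nodes.}
Under hypothesis \eqref{eq:except}, prove Lemma~\ref{lem:induction} for $v\in\mathcal V$ only. Replace $\xi$ by $\xi'$, which equals $\xi$ if the path to $x$ stays in $\mathcal V$ and is $0$ otherwise. This can only decrease $V$. Lemma~\ref{lem:weights}(ii) needs accuracy only along the path, so \eqref{eq:second} holds for $\xi'$. On the finite set of leaves, $u_y$ is a nonnegative combination of indicators $\one[h\le t]$. Thus \eqref{eq:except} gives $\E\xi'\ge M(y)-Z/(6d)$. Outside an event of probability at most $e^{-JD-L}$ we still have $V\ge(1-\frac1{3d})Z$, and the lemma follows.

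Eq.~\eqref{eq:gibbs} then holds for the leaves whose paths stay in $\mathcal V$. By \eqref{eq:except}, they carry at least $5/6$ of the contribution of the targets to $\E[e^{-\beta h}]$. The cost changes by a factor of at most $6/5$.

\section{The Proof of the Lower Bound}\label{app:lower}

\paragraph{Step 1: The trees.}
Put $m=\alpha(k-1)$. There is one complete binary tree of depth $m+(n+\alpha)k$ for each secret $\zeta\in\{0,1\}^m$. For a leaf, let $I$ be the number of leading ones among its last $(n+\alpha)k$ bits. Its value is
\[
h=\begin{cases}
\max\{0,\;2^{k-I/n}-1\}&\text{if its first $m$ bits equal $\zeta$ (a \emph{good} leaf),}\\
\max\{1,\;2^{k-I/(n+\alpha)}-1\}&\text{otherwise (a \emph{bad} leaf).}
\end{cases}
\]
Inner nodes have value $H=2^k-1$. We have $p=2^{-m-nk}$, so $d,s=\Theta(nk)$.

For $t\ge0$ let $\phi(t)=\log_2(1+\min\{t,H\})-k$, a concave function with values in $[-k,0]$. A good leaf has $h\le t$ exactly when $I\ge-n\phi(t)$. A bad leaf has $h\le t$ exactly when $t\ge1$ and $I\ge-(n+\alpha)\phi(t)$. For uniform bits, $\Pr(I\ge z)=2^{-\lceil z\rceil}$ when $0\le z\le(n+\alpha)k$.

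\paragraph{Step 2: Log-concavity.}
Consider first a node whose leaves are all good or all bad, and let $n'=n$ or $n'=n+\alpha$ accordingly. If $I$ is already determined, $F_v$ is the indicator of a half-line. Otherwise, suppose that $i\ge0$ leading ones have been chosen. Then $F_v$ vanishes outside a half-line, and on it $F_v$ lies between $\frac12$ and $1$ times the log-concave function $\min\{1,2^{i+n'\phi}\}$. These nodes are $(2,0)$-log-concave.

The remaining nodes are the prefixes of $\zeta$ with $i\in\{1,\dots,m\}$ bits missing. A rollout from such a node ends in a good leaf with probability $2^{-i}$. Let
\[
f=\max\{n\phi-i,\;(n+\alpha)\phi\}.
\]
For $0\le t<1$ we have $\alpha\phi(t)<-m\le-i$, so the first term attains the maximum. It follows that
\begin{equation}\label{eq:sandwich}
2^{f(t)-2}\le F_v(t)\le2^{f(t)+1}\qquad(t\ge0).
\end{equation}
We smooth the maximum. With $\nu=n/\alpha^2$, put
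\[
\Psi=\bigl(2^{\nu(n\phi-i)}+2^{\nu(n+\alpha)\phi}\bigr)^{1/\nu},\qquad\text{so that}\qquad 2^f\le\Psi\le2^{f+\alpha^2/n}.
\]
On $[0,H]$, write $\log\Psi(t)=\chi(\log(1+t))$. Then $\chi(x)=\nu^{-1}\log(c_1e^{\nu nx}+c_2e^{\nu(n+\alpha)x})$ for constants $c_1,c_2>0$. Hence $\chi'\ge n$ and $\chi''\le\nu\alpha^2/4\le n$, and
\[
(\log\Psi)''=(\chi''-\chi')/(1+t)^2\le0 .
\]
Since $\Psi$ increases on $[0,H]$ and is constant afterwards, it is log-concave on $[0,\infty)$. Let $G=2^{-2-\alpha^2/n}\Psi$ there and $G=0$ elsewhere. By \eqref{eq:sandwich}, $G\le F_v\le2^{3+\alpha^2/n}G$.

\paragraph{Step 3: The slope.}
Every positive leaf value is at least $2^{1/n}-1\ge(\log2)/n$. So $F(t)=p$ for $0\le t<(\log2)/n$. At the root $2^{f(0)}=p$. For $t\ge(\log2)/n$, \eqref{eq:sandwich} therefore gives
\[
F(t)\le2p(1+t)^{2n}\le pe^{3nt}.
\]
Thus $\gamma=3n$ is a slope. Also $\gamma H/s=\Theta(2^k/k)$, so $\Lambda=\Theta(k)$.

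\paragraph{Step 4: The cost.}
Fix the random bits of an algorithm, and run it on the tree in which all leaves are bad. It generates distinct nodes of depth $m$ in some order. On the tree with secret $\zeta$, it behaves identically until it generates the node $\zeta$, which it must do before it generates a goal. For uniformly random $\zeta$, the expected position of $\zeta$ in this order is at least $2^{m-1}$, where a node that is never generated has infinite position. Averaging over the random bits, some $\zeta$ forces expected cost at least $2^{m-1}$. Finally, $\log\kappa=\Theta(\alpha^2/n)$, so $s\log\kappa\,\Lambda=\Theta(\alpha^2k^2)=\Theta(m^2)$.\qed

\section{The Proof for Goal Counting}\label{app:count}

Fix a node $v$. Let $X_i$ count the unachieved subgoals in the $i$-th component, which has $g_i\le g$ vertices. The $X_i$ depend on disjoint sets of decisions, so they are independent under $P_v$. Their sum $X$ satisfies $X\le h\le X+g_0$. The Chernoff bound
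\[
G_0(t)=\inf_{\lambda\ge0}e^{\lambda t}\,\E_v[e^{-\lambda X}]\le1
\]
is log-concave, and $P_v(X\le t)\le G_0(t)$. Put $\lambda^*=(d+1)\log b$ and $\kappa=4H\lambda^*\ge4$. It suffices to prove
\begin{equation}\label{eq:reverse}
P_v(X\le t)\ge G_0(t-g)/\kappa ,
\end{equation}
for then $G(t)=G_0(t-g-g_0)/\kappa$ satisfies Def.~\ref{def:lc} with $r=g_0+g$.

If $t<\min X$, then $G_0(t-g)=0$. If $P_v(X\le t)\ge\frac14$, then \eqref{eq:reverse} is also clear. Assume that neither holds. Let $Q_\lambda$ be the law proportional to $e^{-\lambda X}P_v$, under which the $X_i$ remain independent. Let $X_i'$ be an independent copy of $X_i$ under $Q_\lambda$, and put $X^{(i)}=X-X_i+X_i'$. By the symmetry between $X_i$ and $X_i'$,
\begin{align*}
\frac{d}{d\lambda}Q_\lambda(X\le t)
&=-\sum_i\operatorname{Cov}_{Q_\lambda}\bigl(X_i,\one[X\le t]\bigr)\\
&=\sum_i\E_{Q_\lambda}\bigl[(X_i'-X_i)\,\one[X\le t<X^{(i)}]\bigr]
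\;\le\; H\,Q_\lambda(t-g<X\le t),
\end{align*}
where we used $\sum_ig_i\le H$. The minimum of $X$ has $P_v$-probability at least $b^{-d}$, and all other values exceed it by at least $1$. Hence $Q_{\lambda^*}(X\le t)\ge\frac12$, while $Q_0(X\le t)<\frac14$. By the mean value theorem, some $\lambda\in[0,\lambda^*]$ has $Q_\lambda(t-g<X\le t)\ge1/\kappa$. For this $\lambda$,
\[
P_v(X\le t)\ge e^{\lambda(t-g)}\,\E_v[e^{-\lambda X}]\;Q_\lambda(t-g<X\le t)\ge G_0(t-g)/\kappa .
\]
This proves \eqref{eq:reverse} and Thm.~\ref{thm:count}.\qed

\end{document}
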